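# Distributed Integral Control with Fixed Gains Attains the Optimal Coherence Scaling under Noisy Velocity Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear second-order networks with symmetric coupling, in which a secondary controller has access only to noisy velocity measurements. Tegling and Sandberg showed that on low-dimensional toric lattices the standard distributed integral controller then scales worse than static feedback, unless its gains or communication range are adapted to the network size $N$. On a ring, the variance per site grows as $N^3$ instead of $N$. We show that, with noiseless communication, one extra integrator per link removes this limitation, while retaining exact velocity restoration and load sharing. Assume that inertia and damping are bounded and that the communication Laplacian dominates a fixed multiple of the physical one. Then, on any connected graph, fixed gains keep the variance of every relative position output within a constant factor of the infimum over *all* causal controllers with the same measurements. For uniform damping we determine this infimum exactly and reduce the factor to $1+\delta$, for any $\delta>0$. Among fixed, local, spatially invariant linear integral controllers on rings, neither the extra state nor the loss $\delta$ can be avoided.

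## 1. Introduction

A distributed controller is most useful if it can be tuned once and then deployed in networks of any size. Whether this is possible is often judged by *coherence*, the steady-state variance of relative positions under random forcing. Bamieh et al. [2] determined how this variance grows on lattices under static feedback, and first-order dynamic feedback was treated in [3, 4].

Applications such as frequency control in power networks also require integral action. After a constant disturbance, all velocities should return to their setpoint, with the effort shared equally. The usual distributed solution integrates the local velocity and averages the integral states between neighbors [5, 6].

Tegling and Sandberg [1] proved that measurement noise makes this controller scale worse than static feedback. They also showed that no tuning of it beats the static scaling. On a lattice of side $n$, they recover that scaling with an integral gain of order $n^{-2}$, an averaging gain of order $n^2$, or a communication range of order $n^{2/3}$. They concluded that scalable integral control must be centralized or highly connected, and raised the question of other designs [1, Section 7.2].

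We show that this conclusion does not extend beyond controllers with one state per node. For linear networks with symmetric coupling and noiseless communication, we improve the results of [1] in three ways.

1. We give an integral controller with nearest-neighbor communication and fixed gains that has the static scaling in every lattice dimension.
2. We extend the lower bound from one controller family to all causal controllers that use the noisy velocities, including nonlinear and centralized ones. For uniform damping its constant is exact, and our controller approaches it uniformly in $N$.
3. Both bounds hold on arbitrary connected graphs with bounded, heterogeneous inertia and damping. The upper bound requires the communication Laplacian to dominate a fixed multiple of the physical one. The two need not commute.

In related work, Flamme et al. [7] study the effect of measurement noise on resistive losses. Leaky integrators [8] gain robustness at the price of a steady-state error. For control effort and noiseless measurements, Poolla et al. [9] recover centralized performance in the limit of infinite averaging gain.

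Several of our tools are borrowed. Integrating the disagreement between neighbors is the idea behind proportional-integral consensus estimators [10]. The same link states occur in primal-dual frequency controllers [9, 11], where they are combined with load measurements. The proportional gain $k_*$ below is the droop gain that minimizes frequency variance in [12]. Our lower bound uses the classical duality between filtering and control [13], and passivity and reciprocity are known to yield explicit optimal controllers [14]. Our contribution is the matching variance bounds.

Section 2 describes the model and Section 3 states the results. The lower bound is proved in Section 4, and the controller is analyzed in Section 5. Sections 6 and 7 contain examples and a discussion.

## 2. Problem setup

### 2.1. Definitions

The network has $N\ge2$ nodes. We write $\mathbf 1$ for the vector of ones, $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$, and $L^+$ for the pseudoinverse of $L$. The Euclidean norm is $|\cdot|$. The norm and inner product of square-integrable signals on $[0,\infty)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Hats denote Laplace transforms. As in [1], $\sim$ means that a ratio lies between positive constants independent of $N$.

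### 2.2. System dynamics

The positions $x\in\mathbb R^N$, velocities $v$ and measured velocities $v^m$ satisfy

$$
\dot x=v,\qquad M\dot v=-Lx-Dv+u+w,\qquad v^m=v+\varepsilon\eta. \tag{1}
$$

Here $\varepsilon>0$, and $w,\eta$ are independent standard Gaussian white noises. All states start at zero unless stated otherwise. The following assumption holds throughout.

**Assumption 1 (Symmetric plant).** The matrices $L,M,D$ are symmetric and satisfy

$$
L\succeq0,\quad \ker L=\operatorname{span}\{\mathbf 1\},\quad 0\prec M\preceq mI,\quad 0\preceq g_-I\preceq D\preceq g_+I.
$$

**Example 1 (Toric lattices).** Each coordinate of the model in [1] has the form (1) on $\mathbb Z_n^d$, with $N=n^d$ and $M=I$. There, $L$ and $D$ are fixed local convolution operators. For $\theta\in[-\pi,\pi]^d$, the Fourier symbol of $L$ is of order $|\theta|^2$, and that of $D$ lies between positive constants [1, Lemma 4].

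Write $x=x^0+x^u$, where $x^0$ is the solution for $u=0$ and $x^u$ is the response to $u$ alone. The integrated measurement is then $Y=Y^0+x^u$, where $Y^0(t)=\int_0^t(\dot x^0+\varepsilon\eta)$.

**Definition 1 (Causal controller).** A causal controller computes the continuous process $\int_0^tu$ from the past of $Y$ and an independent random seed. The loop must be well posed, meaning that this process is adapted to $Y^0$ and the seed.

This is the usual well-posedness requirement [15], and all finite-dimensional linear controllers meet it. A causal controller may be nonlinear, time-varying and centralized, and it may know $M$, $D$ and $L$.

### 2.3. Distributed integral control

Let $\Lambda=BB^\top$ be the Laplacian of a connected, undirected communication graph, with link weights $b_{ij}>0$ and weighted incidence matrix $B$. The controller studied in [1] has the form

$$
u=z,\qquad \dot z=-cv^m-\tau\Lambda z. \tag{2}
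$$

We add one state per link and an optional proportional term:

$$
u=z-kv^m,\qquad \dot z=-cv^m-\tau\Lambda z-B\xi,\qquad \dot\xi=B^\top z. \tag{3}
$$

We always take $c>0$, $\tau\ge0$, $k\ge0$ and $\gamma:=g_-+k>0$, and we write $\Gamma=D+kI$. At node $i$,

$$
\dot z_i=-cv_i^m-\sum_jb_{ij}\Big[\tau(z_i-z_j)+\int_0^t(z_i-z_j)\Big].
$$

Thus (3) uses the same measurements and messages as (2).

**Assumption 2 (Communication strength).** $\Lambda\succeq\alpha L$ for some $\alpha>0$.

This holds, for instance, if $L$ is a graph Laplacian and every physical edge is also a communication link with at least $\alpha$ times its weight.

## 3. Performance of distributed integral control vs. arbitrary causal control

For $a\perp\mathbf 1$, define

$$
\sigma^2(a)=\liminf_{t\to\infty}\mathbb E\,(a^\top x(t))^2,\qquad R(a)=a^\top L^+a.
$$

**Definition 2 (Per-site variance).** For an output $y=Cx$ with $C\mathbf 1=0$, let

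$$
V_N=\liminf_{t\to\infty}\tfrac1N\mathbb E|y(t)|^2,\qquad R_N=\tfrac1N\operatorname{tr}(CL^+C^\top).
$$

The *global error* is $y=\Pi x$. On a lattice, the *local error* is $y_j=x_j-x_{j-1}$, taken along one coordinate direction.

For $g\ge0$, let $T(g)$ be the positive root of $2gT+T^2/\varepsilon^2=1$, and set

$$
T(g)=\frac1{g+\sqrt{g^2+\varepsilon^{-2}}},\qquad k_*=\frac{T(g_-)}{\varepsilon^2},\qquad T_k=\frac{1+\varepsilon^2k^2}{2\gamma}.
$$

Substitution shows that $T_{k_*}=T(g_-)$, and that $\varepsilon^2k\le T_k$ for $k\le k_*$.

**Result 1 (Optimal performance with fixed gains).** *Consider the system (1). The following hold for every $a\perp\mathbf 1$.*

*(i) Every causal controller satisfies $\sigma^2(a)\ge T(g_+)R(a)$.*

*(ii) Let Assumption 2 hold, and let $\tau>0$ and $k\le k_*$. For every $\Omega\in(0,\alpha\gamma/2]$, the controller (3) satisfies*

$$
\sigma^2(a)\le\Big(T_k+\frac{\varepsilon^2\rho^2}{2\gamma}\Big)R(a),
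$$

*where*

$$
\rho=\frac c\Omega+\frac c{\tau\Omega^2}+2m\Omega+2(g_+-g_-)+2\gamma\Big(\frac{4\Omega}{\alpha\gamma}\Big)^{1/4}. \tag{4}
$$

*(iii) In (ii), let $D=gI$ and $k=k_*=T(g)/\varepsilon^2$. For every $\delta>0$ there is a $c_0>0$, depending only on $\delta,\varepsilon,g,m,\alpha,\tau$, such that for $c\le c_0$,*

$$
T(g)R(a)\le\sigma^2(a)\le(1+\delta)\,T(g)R(a).
$$

*The same statements hold with $V_N$ and $R_N$ in place of $\sigma^2(a)$ and $R(a)$.*

*Proof.* Part (i) is Proposition 7 below. Part (ii) follows from Proposition 9 and Lemma 10. For (iii), take $g_\pm=g$ and $\Omega=c^{4/9}$, which gives $\rho=O(c^{1/9})$ as $c\to0$. The last statement follows by summing over the rows of $C$, since the limit inferior is superadditive and is a limit under (3). ∎

**Corollary 2 (Lattice scalings).** *In Example 1, use (3) with the nearest-neighbor Laplacian $\Lambda$, $k=0$, and any fixed $c,\tau>0$. Then $V_N$ scales as in row (iii) of Table 1. No sequence of causal controllers has a better scaling.*

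*Proof.* The symbols of $L$ and $\Lambda$ are both of order $|\theta|^2$, so Assumption 2 holds with $\alpha$ independent of $N$. Result 1 gives $V_N\sim R_N$ for (3), and a lower bound of the same order for every causal controller. The Fourier sum for $R_N$ is, up to constants, the static-feedback sum evaluated in [2] and [1, Result 1]. ∎

**Table 1.** Order of $V_N$ on $\mathbb Z_n^d$ for fixed gains and fixed $\varepsilon>0$. Lists refer to $d=1,2,\dots$, and the last entry applies in all higher dimensions.

| Controller | Local error | Global error |
|---|---|---|
| (i) Static feedback, $u=0$ [2] | $1$ | $N,\ \log N,\ 1$ |
| (ii) Integral controller (2) [1, Result 2] | $N,\ \log N,\ 1$ | $N^3,\ N,\ N^{1/3},\ \log N,\ 1$ |
| (iii) Integral controller (3) | $1$ | $N,\ \log N,\ 1$ |

### 3.1. An exact expression for identical agents

For identical agents, the global error can be evaluated without Assumption 2.

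**Result 3 (Arbitrary communication graphs).** *Let $M=mI$ and $D=gI$. Under (3), the global error satisfies*

$$
V_N\le\frac{(1+\varepsilon^2k^2)\operatorname{tr}L^++\varepsilon^2c\operatorname{tr}\Lambda^+}{2(g+k)N}, \tag{5}
$$

*with equality if $\tau=0$.*

The proof is in Section 5.2. If Assumption 2 also holds and $k=k_*$, then (5) gives $V_N\le(1+\varepsilon^2c/\alpha)T(g)R_N$. In this case any prescribed integral gain is nearly optimal once $\alpha$ is a large enough constant.

### 3.2. Limits to further improvement

Consider rings with unit edge weights, $M=I$ and $D=gI$. A *fixed local controller* is a linear time-invariant controller from $v^m$ to $u$ whose state-space operators are convolutions with real, finitely supported arrays independent of $N$. Write its transfer function at spatial frequency $\theta$ as $-K(s,\theta)$. It has *integral action* if $K(s,0)$ has a pole at $s=0$. The controller (3) with $\Lambda=\alpha L$ is an example with two states per node.

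**Result 4 (Sharpness).** *Suppose a fixed local controller has integral action and makes all nonzero Fourier modes asymptotically stable for all large $N$. Then the global error satisfies:*

*(i) $\liminf_{N\to\infty}V_N/(T(g)R_N)>1$.*

*(ii) If the controller has one state per node, then $\liminf_{N\to\infty}V_N/N^3>0$.*

The proof is in Section 5.3.

## 4. Energy balance and the best achievable variance

### 4.1. Stability and integral action

Define the plant and controller energies

$$
H_P=\tfrac12(x^\top Lx+v^\top Mv),\qquad H_C=\tfrac1{2c}(|z|^2+|\xi|^2).
$$

Along the unforced closed loop (1), (3),

$$
\dot H_P=-v^\top\Gamma v+v^\top z,\qquad \dot H_C=-v^\top z-\tfrac\tau c\,z^\top\Lambda z. \tag{6}
$$

**Lemma 5.** *If $w=\eta=0$ and $\xi(0)\in\operatorname{range}B^\top$, then $(\Pi x,v,z,\xi)\to0$ exponentially.*

*Proof.* The state $\xi$ remains in $\operatorname{range}B^\top$. The function $H_P+H_C$ is positive definite in the listed variables, and its derivative is at most $-\gamma|v|^2$.

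Suppose $v\equiv0$. Then $x$ and $z=Lx$ are constant, so $\tau\Lambda z+B\xi=0$. Differentiating gives $\Lambda z=0$. Since $z=Lx\perp\mathbf 1$, we get $z=0$, and then $\Pi x=0$ and $\xi=0$. LaSalle's principle and linearity complete the proof. ∎

**Proposition 6.** *Let $\eta=0$ and let $w=w_0$ be constant, with average entry $\bar w$. Under (3), $v\to0$ and $u\to-\bar w\mathbf 1$. Moreover,*

$$
\langle v,\Gamma v\rangle\le\tfrac12w_0^\top L^+w_0+\frac{N\bar w^2}{2c}. \tag{7}
$$

*Proof.* The point $x=L^+w_0$, $v=0$, $z=-\bar w\mathbf 1$, $\xi=0$ is an equilibrium. The deviation from it obeys Lemma 5 and (6), and its initial energy is the right-hand side of (7). ∎

For the centralized controller $u=\zeta\mathbf 1-kv^m$, $\dot\zeta=-\frac cN\mathbf 1^\top v^m$, the same argument with $H_C=N\zeta^2/(2c)$ gives equality in (7). By this measure, (3) rejects step disturbances at least as well as centralized control with the same gains.

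### 4.2. A lower bound for all causal controllers

**Proposition 7.** *For every causal controller and every $a\perp\mathbf 1$, $\sigma^2(a)\ge T(g_+)R(a)$.*

*Proof.* Fix $t$, and write $T=T(g_+)$. By well-posedness, $x^u(t)$ is determined by the seed and the past of $Y^0$. Therefore $\mathbb E(a^\top x(t))^2\ge J_t$, where $J_t$ is the least mean-square error in estimating $a^\top x^0(t)$ from that past.

By Kalman–Bucy theory [13], the optimal estimate has the form $-\int_0^th(t-r)^\top dY^0(r)$, with $h$ deterministic and square integrable. Let $\mathcal G$ be the impulse response of $(Ms^2+Ds+L)^{-1}$. It is symmetric, and $x^0=\mathcal G*w$ and $\dot x^0=\dot{\mathcal G}*w$. Exchanging the order of integration shows that the estimation error is

$$
\int_0^t\big[\phi(t-r)^\top w(r)+\varepsilon h(t-r)^\top\eta(r)\big]dr,\qquad \phi=\mathcal Ga+\dot{\mathcal G}*h.
$$

Hence $J_t=\int_0^t(|\phi|^2+\varepsilon^2|h|^2)$. Here $\phi$ is the velocity of the deterministic system

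$$
\dot\chi=\phi,\quad M\dot\phi=-L\chi-D\phi+h,\quad \chi(0)=-L^+a,\quad\phi(0)=0.
$$

Its energy satisfies $H_P(0)=R(a)/2$ and $\dot H_P=-\phi^\top D\phi+\phi^\top h$. Using $1=2g_+T+T^2/\varepsilon^2$ and completing the square gives

$$
|\phi|^2+\varepsilon^2|h|^2\ge-2T\dot H_P+|\varepsilon h+T\phi/\varepsilon|^2, \tag{8}
$$

with equality if $D=g_+I$. Integrating over $[0,r]$ yields

$$
J_t\ge T\big(R(a)-2H_P(r)\big)\qquad\text{for all }r\le t.
$$

It remains to find a time at which $H_P$ is small. We may assume $J_t\le TR(a)$, so that $\int_0^t|h+\phi|^2$ is bounded independently of $t$. The pair $(\Pi\chi,\phi)$ is the state of the plant with damping $D+I$ and input $h+\phi$. That system is exponentially stable, again by LaSalle's principle. Hence $\int_0^tH_P\le C_0$ with $C_0$ independent of $t$, and $H_P(r)\le C_0/t$ for some $r\le t$. Letting $t\to\infty$ proves the claim. ∎

Without measurement noise, the controller (2) has bounded global error [3]. The next corollary shows that this property always comes with noise amplification in low dimensions.

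**Corollary 8.** *For a linear time-invariant controller with finite variance, write $V_N=V_N^w+\varepsilon^2V_N^\eta$ for the contributions of $w$ and $\eta$. Then*

$$
R_N\le2g_+V_N^w+2\sqrt{V_N^wV_N^\eta}.
$$

*Proof.* Apply Proposition 7 to the same controller for every $\varepsilon>0$. The number $\vartheta=T(g_+)/\varepsilon^2=1/T(g_+)-2g_+$ takes all positive values, and the bound reads $R_N\le(2g_++\vartheta)V_N^w+V_N^\eta/\vartheta$. Now minimize over $\vartheta$. ∎

If $V_N^w$ and $g_+$ stay bounded while $R_N\to\infty$, then $V_N^\eta$ is at least of order $R_N^2$. A linear controller with the optimal scaling must therefore give up bounded noiseless global error in dimensions one and two.

## 5. Attaining the optimal scaling with integral control

### 5.1. General networks

Fix $a\perp\mathbf 1$, and start the unforced closed loop from $x(0)=-L^+a$, with all other states zero. Denote the resulting $v$ and $z$ by $\phi$ and $\psi$. They decay exponentially by Lemma 5, and

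$$
(Ms^2+\Gamma s+L)\hat\phi=a+s\hat\psi, \tag{9}
$$

$$
\big(s^2I+(1+\tau s)\Lambda\big)\hat\psi=-cs\hat\phi. \tag{10}
$$

**Proposition 9.** *If $k\le k_*$, then*

$$
\|\phi\|^2\le\frac{R(a)}{2\gamma},\qquad\sigma^2(a)\le T_kR(a)+\varepsilon^2\|\psi\|^2.
$$

*Proof.* Put $q=-\langle\phi,\psi\rangle$. Integrating the two identities in (6) gives

$$
\langle\phi,\Gamma\phi\rangle+q=\tfrac12R(a),\qquad q=\tfrac\tau c\langle\psi,\Lambda\psi\rangle\ge0.
$$

This proves the first bound.

The controller is $\hat u=-K(s)\hat v^m$, with $K(s)=kI+cs(s^2I+(1+\tau s)\Lambda)^{-1}$. Thus $\hat x=Z^{-1}(\hat w-\varepsilon K\hat\eta)$, where $Z=Ms^2+Ds+L+sK$. By (9) and (10), $\hat\phi=Z^{-1}a$ and $K\hat\phi=k\hat\phi-\hat\psi$. Since $K^\top=K$ and $Z^\top=Z$,

$$
a^\top\hat x=\hat\phi^\top\hat w+\varepsilon(\hat\psi-k\hat\phi)^\top\hat\eta.
$$

The variance of $a^\top x(t)$ therefore converges to

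$$
\sigma^2(a)=(1+\varepsilon^2k^2)\|\phi\|^2+2\varepsilon^2kq+\varepsilon^2\|\psi\|^2.
$$

Because $\Gamma\succeq\gamma I$ and $\varepsilon^2k\le T_k$, the first two terms sum to at most $2T_k(\langle\phi,\Gamma\phi\rangle+q)=T_kR(a)$. ∎

The cost of integral action is thus at most $\varepsilon^2\|\psi\|^2$. The energy balance controls only $\langle\psi,\Lambda\psi\rangle$, which is much weaker on a large graph. The following estimate is the main technical step.

**Lemma 10.** *Let Assumption 2 hold, and let $\tau>0$ and $0<\Omega\le\alpha\gamma/2$. Then $\|\psi\|^2\le\rho^2R(a)/(2\gamma)$, with $\rho$ as in (4).*

The proof is given in the Appendix.

### 5.2. Identical agents

*Proof of Result 3.* For identical agents, the network averages decouple from the dynamics on $\mathbf 1^\perp$. Hence $NV_N$ is the sum of $\|x\|^2$ over the responses to unit impulses in $w$ and in $\eta$, taken along an orthonormal basis of $\mathbf 1^\perp$.

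An impulse along a basis vector $e$ produces the initial state

$$
x=0,\qquad Mv=\mu e,\qquad z=\nu e,\qquad\xi=0,
$$

where $(\mu,\nu)=(1,0)$ for $w$ and $(\mu,\nu)=(-\varepsilon k,-\varepsilon c)$ for $\eta$. This response is the time derivative of the unforced trajectory that starts at

$$
\tilde x=-\mu L^+e,\qquad\tilde v=\tilde z=0,\qquad\tilde\xi=-\nu B^\top\Lambda^+e.
$$

In particular, $x=\tilde v$. Applying (6) and Lemma 5 to the second trajectory gives

$$
(g+k)\|x\|^2\le\frac{\mu^2}2e^\top L^+e+\frac{\nu^2}{2c}e^\top\Lambda^+e,
$$

with equality if $\tau=0$. Summing over $e$ and both noise sources yields (5). ∎

### 5.3. Fixed local controllers on rings

*Proof of Result 4.* Write $\lambda=2-2\cos\theta$, $T=T(g)$ and $\theta_N=2\pi/N$. A stable nonzero mode has variance $P(\theta)=\|\phi\|^2+\varepsilon^2\|h\|^2$, where

$$
\hat\phi=\frac1{s^2+gs+\lambda+sK(s,\theta)},\qquad\hat h=-K(s,\theta)\hat\phi.
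$$

These are the velocity and input of the unforced mode started at position $-1/\lambda$. The equality case of (8) holds for complex signals as well. Integrating it gives

$$
Q(\theta):=P(\theta)-T/\lambda=\|\varepsilon h+T\phi/\varepsilon\|^2\ge0.
$$

Summing over the modes, we obtain

$$
V_N-TR_N\ge Q(\theta_N)/N. \tag{11}
$$

The Lyapunov equation for a mode has coefficients that are trigonometric polynomials in $\theta$. By Cramer's rule, $Q$ agrees at stable modes with a meromorphic function. Since the arrays are real, $Q(-\theta_N)=Q(\theta_N)$ for all large $N$. By the identity theorem this function is even, so any pole at zero has even order.

(i) For almost every $s$ on the imaginary axis, as $\theta_N\to0$,

$$
\varepsilon\hat h+T\hat\phi/\varepsilon\ \to\ \frac{T/\varepsilon-\varepsilon K(s,0)}{s\,(s+g+K(s,0))}.
$$

By integral action, the limit behaves as $-\varepsilon/s$ near zero and is not square integrable. Fatou's lemma gives $Q(\theta_N)\to\infty$. Thus $Q$ has a pole of order at least two, and $Q(\theta_N)$ is at least a constant times $N^2$. The claim follows from (11), since $R_N=(N^2-1)/(12N)$.

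(ii) With one state per node, $K=k_0(\theta)+k_1(\theta)/(s+k_2(\theta))$ for trigonometric polynomials $k_j$. Integral action means $k_2(0)=0$ and $k_1(0)\ne0$. We have

$$
\hat h(s)=-\frac{k_0(s+k_2)+k_1}{(s^2+(g+k_0)s+\lambda)(s+k_2)+k_1s}.
$$

Take $\theta=\theta_N$ and $s=\theta_N^3$. The numerator tends to $k_1(0)$, while the denominator is $O(\theta_N^3)$ and is nonzero by stability. The Cauchy–Schwarz inequality gives $\|h\|^2\ge2s|\hat h(s)|^2$, which is at least a constant times $\theta_N^{-3}$. The pole of $Q$ therefore has order at least three, and by evenness at least four. The claim follows from (11). ∎

## 6. Examples

### 6.1. A ring of vehicles

Take unit edge weights, $M=D=I$, $\Lambda=L$, $c=\tau=1$ and $k=0$. The controllers (2) and (3) then differ only by the link integrators.

For (2), the noise contribution of a mode with small eigenvalue $\lambda$ is asymptotic to $\varepsilon^2/(2\lambda^2)$ [1, Proposition 5]. Summing over the modes, and using Result 3 for (3), gives the global errors

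$$
\text{controller (2):}\quad V_N=(1+o(1))\frac{\varepsilon^2N^3}{1440},\qquad\quad\text{controller (3):}\quad V_N\le(1+\varepsilon^2)\frac{N^2-1}{24N}.
$$

Static feedback gives $(N^2-1)/(24N)$. For $\varepsilon=0.1$, the integral action in (3) thus costs at most one percent at every network size.

### 6.2. Power networks

In the linearized swing equations, $x$ contains the phase angles and $L$ is the susceptance Laplacian. If $a^\top x=x_i-x_j$, then $R(a)$ is the effective resistance between buses $i$ and $j$ in this weighted graph.

Suppose that damping is uniform, inertias are bounded, and the controllers communicate along the power lines with $\Lambda\succeq\alpha L$. By Result 1(iii), a single tuning brings the variances of all angle differences simultaneously within a factor $1+\delta$ of their optima. This tuning does not depend on the size or topology of the grid.

## 7. Discussion

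### 7.1. The role of the link integrators

In a mode where $\Lambda$ has eigenvalue $\mu>0$, the controller (2) has static gain $c/(\tau\mu)$. This gain grows without bound at long wavelengths, where it amplifies slowly varying sensor errors. The integral part of (3) has transfer function $cs/(s^2+(1+\tau s)\mu)$. It vanishes at $s=0$ whenever $\mu>0$, but equals $c/s$ for the network average.

### 7.2. Scope of the results

Our lower bound concerns secondary controllers whose only information is $v^m$. It does not apply if they also receive position measurements. Within this class, it confirms the finding of [1] that the global error must diverge on lattices of dimension one and two.

The upper bounds rely on symmetric coupling and, as in [1], on noiseless and instantaneous communication. Noise on the links would enter the new integrators and is not covered. For heterogeneous damping, Result 1 determines the optimal variance only up to a constant factor, and we leave its exact value open.
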